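# HOW MUCH DOES NOISE HURT VARIANCE REDUCTION IN SPARSE ZEROTH-ORDER OPTIMIZATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse minimization of a finite sum from function values is usually approached by zeroth-order hard-thresholding. A recent analysis argues that variance reduction becomes harmful once the values carry bounded noise. It compares upper bounds for particular algorithms, which leaves the true cost of noise open. We determine this cost for large sums. Consider $n$ smooth convex components in dimension $d$, a $k$-sparse minimizer, restricted condition number $\kappa$, accuracy $\varepsilon$, and fixed adversarial noise of size $\Delta\le c\varepsilon/(\kappa k)$. Put $\chi=\kappa k\sqrt d\,\Delta/\varepsilon$. We give a variance-reduced algorithm with $\tilde O(n(\kappa k+\chi^{2/3})+\chi^2)$ queries, and prove that in high dimension every algorithm needs $\Omega(n(\kappa k+\chi^{2/3}))$. The bounds match up to logarithms for $n\ge d^{2/3}$. The algorithm takes its snapshot at the end of a random walk that descends on the noise itself. It follows that full-batch evaluation is already near-optimal without noise, whereas with noise variance reduction can lower the number of passes over the data from about $d$ to about $d^{1/3}$.

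## 1 INTRODUCTION

Many high-dimensional learning tasks ask for a model with few active parameters. When the loss is an average over samples, the task takes the form

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad\text{s.t. }\|x\|_0\le k.\tag{1}$$

With gradients, problem (1) is commonly solved by iterative hard-thresholding at a relaxed sparsity level (Jain et al., 2014). Nguyen et al. (2017) gave a stochastic version, and Li et al. (2016) added the variance reduction of Johnson & Zhang (2013).

In black-box problems only values of the $f_i$ are available. Wang et al. (2018) and Cai et al. (2022) obtained query bounds with only logarithmic factors in $d$ for sparse or compressible gradients, and Liu & Yang (2021) did so for sparse solutions. de Vazelhes et al. (2022) introduced stochastic zeroth-order hard-thresholding (SZOHT), and Yuan et al. (2024) introduced its variance-reduced forms. The guarantees in the last two papers hold up to a residual error that grows with the component gradients $\nabla f_i(x^*)$.

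A separate line of work lets an adversary perturb each value by at most $\Delta$ (Singer & Vondrák, 2015; Risteski & Li, 2016; Dorn et al., 2026). For a single smooth strongly convex function without sparsity, and with $\kappa$ small compared with $d$, polynomially many queries tolerate noise of order $\varepsilon/\sqrt{\kappa d}$ and no more, up to logarithms (Pasechnyuk-Vilensky et al., arXiv:2306.16371).

Our starting point is the paper of Anonymous (under review), which joins these two lines. It analyzes SZOHT and its variance-reduced forms under bounded noise. Its sufficient conditions on $\Delta$ become stricter when historical gradients are used, and it concludes that variance reduction hurts. Sufficient conditions cannot show whether such a loss is unavoidable. We know of no earlier lower bound that captures how the sample size and the noise interact in problem (1).

We find that the interaction is governed by the *noise index*

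$$\chi=\frac{\kappa k\sqrt d\,\Delta}{\varepsilon}.\tag{2}$$

Call $n$ queries one *pass*. Our contributions are the following.

- We give a variance-reduced algorithm with $\tilde O(n(\kappa k+\chi^{2/3})+\chi^2)$ queries. It tolerates noise of order $\varepsilon/(\kappa k)$, whatever the values of $n$, $d$ and $\nabla f_i(x^*)$ (Theorem 1).
- We prove that, in high dimension, every algorithm needs $\Omega(\kappa k+\chi^{2/3})$ passes. For large $n$ this determines the complexity up to a factor $\log d$ (Theorem 2 and Corollary 1).
- We show that the exponent $2/3$ needs both variance reduction and fixed noise. It becomes $2$ for full-batch methods, and at least $1$ when the noise can react to earlier queries (Corollary 2 and Theorem 3).

## 2 PRELIMINARIES

### 2.1 Zeroth-order estimator

For $0<q\le1$, let $\nu_q$ be the law of a vector with independent coordinates that equal $\pm1$ with probability $q/2$ each, and $0$ otherwise. These directions combine the random signs of Spall (1992) with random supports, as in de Vazelhes et al. (2022). We use central differences

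$$D^r\varphi(x;v)=\frac{\varphi(x+rv)-\varphi(x-rv)}{2r}.$$

### 2.2 Hard-thresholding operator

The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude, so $\mathcal H_k(y)$ is a $k$-sparse vector nearest to $y$. For every $k$-sparse $x^*$ this gives

$$\|\mathcal H_k(y)-x^*\|_1\le\sqrt{2k}\,\|\mathcal H_k(y)-x^*\|\le2\sqrt{2k}\,\|y-x^*\|.\tag{3}$$

### 2.3 Assumptions

**Assumption 1** (Fixed bounded noise). *A query $(i,x)$ returns $\tilde f_i(x)=f_i(x)+\xi_i(x)$, where the $\xi_i$ are arbitrary fixed Borel functions with $|\xi_i|\le\Delta$.*

We write $\tilde F=F+\xi$ for the average of the $\tilde f_i$.

**Assumption 2** (Smoothness). *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 3** (Restricted strong convexity at a sparse minimizer). *$F$ attains its global minimum $F^*$ at a $k$-sparse point $x^*$, and $F(0)-F^*\le\Gamma$. With $\kappa=L/m$,*

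$$F(x)-F^*\ge\tfrac m2\|x-x^*\|^2\quad\text{whenever }\|x-x^*\|_0\le10^4\kappa k .$$

An algorithm knows $n,d,k,L,m,\Gamma,\Delta,\varepsilon$. It may be randomized and adaptive, and it may query anywhere. It *succeeds* if its output satisfies $F(\hat x)-F^*\le\varepsilon$.

Remark 1. Anonymous (under review) assumes only restricted smoothness and allows $\nabla F(x^*)\ne0$, at the price of a residual error. Our upper bound needs the stronger assumptions above. Our lower bounds use globally strongly convex components and one common noise function, so the hard instances also lie in that paper's class.

## 3 STEERED VARIANCE REDUCTION

This section describes the algorithm, bounds the errors of its estimators, and states its query complexity. Proofs are in Appendix B.

### 3.1 Algorithm

The algorithm runs in stages. A stage receives a sparse point $y$ with $F(y)-F^*\le\bar\varepsilon$, where $\bar\varepsilon\ge\varepsilon$, and halves this bound.

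Let $c_0=10^{-3}$, assume $\Delta\le c_0^2\varepsilon/(\kappa k)$, and put $\lambda=c_0\sqrt{m\bar\varepsilon/k}$. Within the stage we measure lengths in units of $\lambda/L$ and values in units of $\lambda^2/L$. In these units $L=1$, $m=1/\kappa$, $\Delta\le1$, and $\bar\varepsilon$ becomes $s=\kappa k/c_0^2$. Set

$$h=d^{-1/2},\quad\tau=\max\{\Delta,h\},\quad\beta=\tau/h,\quad K=\lceil\beta^{2/3}\rceil,\quad M=s+K,\quad R=4c_0s .$$

Let $p$ be the largest of $1,\frac12,\frac14,\dots$ with $p\beta^2\le c_0s$. Then

$$\tau\le1,\quad 1\le\beta\le\max\{1,\chi/c_0^2\},\quad K\le d,\quad \frac1p\le\beta^2\le d,\quad \frac sp\le s+\frac{2\beta^2}{c_0}.\tag{4}$$

Define the mean of the noisy gradient estimator at density $q$ by

$$A^q(x)=\frac1q\,\mathbb E_{v\sim\nu_q}\big[v\,D^\tau\tilde F(x;v)\big].$$

The main task is to estimate the snapshot gradient $A^p(y)$ in the $\ell_\infty$ norm with few passes. We spend the passes at another point $z$, where the smoothed noise is nearly flat. We then transfer the estimate back to $y$ by querying single components.

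**Probes.** Let $W^\ell$ be $h$ times the sum of $\ell$ independent draws from $\nu_1$. With $N=\lceil\beta^2/M\rceil$, independent uniform indices $i_a$, and independent copies $W_a$ of $W^\ell$, put

$$\mathrm{Probe}(z,\ell,u)=D^h\tilde F(z;u)+\frac1N\sum_{a=1}^N\big[D^h\tilde f_{i_a}(z+W_a;u)-D^h\tilde f_{i_a}(z;u)\big].\tag{5}$$

**Transfers.** For a uniform index $i$ and $u\sim\nu_1$, put

$$X^1=u\,\big[D^\tau\tilde f_i(y;u)-D^h\tilde f_i(z+W^\ell;u)\big].$$

For $q\in\{p,2p,\dots,\frac12\}$, draw $v\sim\nu_{2q}$. Split it as $v=v'+v''$ by assigning each coordinate to one part with a fair coin, and put

$$X^q=\frac v{2q}\big[D^\tau\tilde f_i(y;v')+D^\tau\tilde f_i(y;v'')-D^\tau\tilde f_i(y;v)\big].$$

Let $X=X^1+\sum_{q\le1/2}X^q$, with independent randomness in each term. Every bracket above vanishes on affine functions. This is why the size of $\nabla f_i(x^*)$ plays no role.

**Algorithm 1** Steered snapshot

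*Initialization:* $z_0=y$, $\ell_t=2K-t-1$, and $t^*$ uniform on $\{0,\dots,K-1\}$.

1. For $t=0,\dots,t^*-1$, draw $u_t\sim\nu_1$ and set $z_{t+1}=z_t-h\,\mathrm{sign}(\mathrm{Probe}(z_t,\ell_t,u_t))\,u_t$.
2. Set $z=z_{t^*}$ and $\ell=\ell_{t^*}$.
3. Let $\hat B$ be the median of means of $CM\log(2d)$ copies of $u\cdot\mathrm{Probe}(z,\ell,u)$, $u\sim\nu_1$.
4. Let $\hat X$ be the median of means of $C\beta^2\log^2(2d)$ copies of $X$.

*Output:* $\hat A=\hat B+\hat X$.

Given $\hat A$, the variance-reduced gradient at $x$ is

$$\hat g(x)=\frac vp\big[D^\tau\tilde f_i(x;v)-D^\tau\tilde f_i(y;v)\big]+\hat A,\qquad v\sim\nu_p,\ \ i\text{ uniform}.\tag{6}$$

Let $\omega(a)=a+\sqrt{1+a^2}$, and let $C_1$ be the constant of Proposition 1 below.

**Algorithm 2** One stage

*Initialization:* $\bar y=\mathcal H_k(y)$, $\eta=c_0p/(C_1R)$, $T=\lceil16C_1s\log(2d)/p\rceil$.

Run independent trials of the following steps.

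1. Compute $\hat A$ by Algorithm 1. Let $\pi_1$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$.
2. For $t=1,\dots,T$, set $x_t=\bar y+R\sum_e\pi_t(e)e$ and $\pi_{t+1}(e)\propto\pi_t(e)\,\omega(-\eta\langle\hat g(x_t),e\rangle)$.
3. Draw $\lceil8c_0s\rceil$ vectors independently from $\frac1T\sum_t\pi_t$. The candidate is $\bar y$ plus $R$ times their average.

*Output:* the candidate with the smallest value of $\tilde F$.

Remark 2. Algorithm 2 assembles known tools. These are exponentiated gradient (Kivinen & Warmuth, 1997), an influence function in the style of Catoni (2012), restarts in shrinking $\ell_1$ balls (Agarwal et al., 2012), and Maurey sampling (see Shalev-Shwartz et al., 2010). The sum $X$ is a multilevel estimator (Giles, 2008). The new ingredient is the walk in Algorithm 1, whose analysis resembles the method of conditional expectations.

### 3.2 Error bounds of the gradient estimators

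Let $F_p(x)=\mathbb E_{v\sim\nu_p}F(x+\tau v)$. This function is convex, and $F\le F_p\le F+p\beta^2/2\le F+c_0s/2$.

**Proposition 1.** *There is an absolute constant $C_1$ such that the following hold in the units of a stage.*

*(a) For all $x$, $\|A^p(x)-\nabla F_p(x)\|_\infty\le3$.*

*(b) If $\|\hat A-A^p(y)\|_\infty\le2$, then for all $x$ and $j$,*

$$\|\mathbb E\hat g(x)-\nabla F_p(x)\|_\infty\le5,\qquad\mathbb E\,\hat g_j(x)^2\le\frac{C_1}p\big(s+F(x)-F^*\big).$$

**Proposition 2.** *Algorithm 1 makes $O(nM\log(2d)+\beta^2\log^3(2d))$ queries. With probability at least $0.8$, its output satisfies $\|\hat A-A^p(y)\|_\infty\le2$.*

Remark 3. The algorithm cannot observe the noise separately. However, when the smoothed noise is much steeper than $F$, the sign of a probe usually points down the noise. The noise can fall by at most $2\Delta$, so it cannot stay steep for $K$ steps.

### 3.3 Convergence analysis

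**Theorem 1.** *Suppose Assumptions 1–3 hold, $\Gamma\ge2\varepsilon$, and $\Delta\le10^{-6}\varepsilon/(\kappa k)$. Let $S=\lceil\log_2(\Gamma/\varepsilon)\rceil$ and $0<\delta<1$. Start from $y=0$ and run $S$ stages, each with $\lceil\log_2(S/\delta)\rceil$ trials. The output is $O(\kappa k)$-sparse and succeeds with probability at least $1-\delta$. The number of queries is*

$$O\Big(\big[n(\kappa k+\chi^{2/3})\log(2d)+(1+\chi^2)\log^3(2d)\big]\,S\log(2S/\delta)\Big).$$

Remark 4. The tolerated noise does not depend on $d$. By comparison, with dense directions, the bound on $\|x-x^*\|$ in Theorem 1 of Anonymous (under review) is at least of order $\sqrt{kd\Delta/L}$ for every smoothing radius.

## 4 LOWER BOUNDS

Throughout this section, $\kappa\ge6$, $\Gamma\ge50\varepsilon$, $\Delta\le\varepsilon/(\kappa k)$, and $b=\lfloor d/k\rfloor$ exceeds an absolute constant. We consider any algorithm that makes at most $Q$ queries and succeeds with probability at least $2/3$ on every instance. Its output need not be sparse. Proofs are in Appendix C.

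### 4.1 Fixed noise

**Theorem 2.** *Under Assumptions 1–3, the following hold with an absolute constant $c>0$.*

*(a) $Q\ge c\,n\min\{\chi^{2/3},\ \chi/\sqrt{\log(nd)}\}$.*

*(b) If $\kappa k\log d\le d$ and $nd\le b^{k/8}$, then $Q\ge c\,n\kappa k$, even when $\Delta=0$.*

*(c) In the worst case, the algorithm queries at least $c\chi^2/(k^2\log d)$ distinct points.*

**Corollary 1 (The optimal number of passes).** *Suppose also that*

$$\log(nd)\le k\le \frac d{\kappa\log d},\qquad n\ge d^{2/3}\log^2d,\qquad \Delta\le\frac{10^{-6}\varepsilon}{\kappa k},\qquad\Gamma=50\varepsilon .$$

*Then the least possible number of queries $Q^*$ satisfies*

$$c\,n\big(\kappa k+\chi^{2/3}\big)\ \le\ Q^*\ \le\ C\,n\big(\kappa k+\chi^{2/3}\big)\log d .$$

*For larger $\Gamma$, the upper bound gains a factor $S\log(2S)$.*

Remark 5. The exponent has a short explanation, in the units of Section 3.1. A dense spurious slope of norm $\sqrt M$ hides the support for $M$ passes. A smooth objective can supply this slope only beyond radius $\sqrt M$, so inside that radius the noise must supply it. After $M$ passes, the algorithm knows a direction whose correlation with the slope is $\sqrt{M/d}$. The noise must therefore reach height $\sqrt M\cdot\sqrt M\cdot\sqrt{M/d}$. Equating this height with $\Delta$ gives $M\asymp\chi^{2/3}$.

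### 4.2 Adaptive noise

Algorithm 1 relies on meeting the same noise function in every query. Some such assumption is necessary.

**Theorem 3.** *Suppose each answer has error at most $\Delta$, but the error may depend on earlier queries. Then*

$$Q\ge\frac{c\,n\chi}{k^2\sqrt{\log(nd)}}.$$

### 4.3 When variance reduction helps

Call a method *full-batch* if it evaluates all $n$ components at each point that it queries.

**Corollary 2 (Full-batch methods).** *Every full-batch method needs $\Omega(n\chi^2/(k^2\log d))$ queries. Under the hypotheses of Theorem 1, some full-batch method uses $\tilde O(n(\kappa k+\chi^2))$ queries.*

In the setting of Corollary 1, full-batch evaluation is therefore optimal up to logarithms when $\chi^2\le\kappa k$. Noise is what gives variance reduction a polynomial advantage over it.

Take $\kappa$ and $k$ polylogarithmic in $d$, and $\Delta$ at the limit of Theorem 1, so that $\chi\asymp\sqrt d$. The numbers of passes are then as follows.

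| Algorithms | Noise | Passes |
|---|---|---|
| All | Fixed | $\tilde\Theta(d^{1/3})$ |
| All | Adaptive | $\tilde\Omega(d^{1/2})$ |
| Full-batch | Fixed | $\tilde\Theta(d)$ |

The concern raised by Anonymous (under review) is justified in one precise sense. Once $\Delta\gg\varepsilon\sqrt{\kappa k/d}$, noise multiplies the term that is linear in $n$, and no algorithm avoids this.

## 5 CONCLUSION

For large sums, sparse zeroth-order optimization under fixed bounded noise takes $\tilde\Theta(\kappa k+\chi^{2/3})$ passes, and a variance-reduced method attains this number. Three questions remain open. Our bounds on the term that does not involve $n$ differ by a factor $k^2$, up to logarithms, which matters only when $n\lesssim\chi^{4/3}$. We have no matching upper bound for adaptive noise. We also do not treat $\nabla F(x^*)\ne0$ or merely restricted smoothness. The results are theoretical, and the constants have not been optimized.

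## REFERENCES

A. Agarwal, S. Negahban, and M. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*, 2012.

Anonymous. Why variance reduction hurts noisy zeroth-order hard-thresholding? Manuscript under review.

E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

H. Cai, D. McKenzie, W. Yin, and Z. Zhang. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM J. Optim.*, 2022.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

W. de Vazelhes, H. Zhang, H. Wu, X. Yuan, and B. Gu. Zeroth-order hard-thresholding: Gradient error vs. expansivity. *NeurIPS*, 2022.

Y. Dorn, O. Osmanov, T. Loginov, N. Tupitsa, D. Dvinskikh, and A. Gasnikov. Adaptive two-points zero-order accelerated methods for stochastic convex optimization problems. arXiv:2610.15202, 2026.

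M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

X. Li, T. Zhao, R. Arora, H. Liu, and J. Haupt. Stochastic variance reduced optimization for nonconvex sparse learning. *ICML*, 2016.

H. Liu and Y. Yang. A dimension-insensitive algorithm for stochastic zeroth-order optimization. arXiv:2104.11283, 2021.

N. Nguyen, D. Needell, and T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. *IEEE Trans. Inf. Theory*, 2017.

D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

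E. Price and D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.

A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.

Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 1992.

Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. *AISTATS*, 2018.

X. Yuan, W. de Vazelhes, B. Gu, and H. Xiong. New insight of variance reduce in zero-order hard-thresholding: Mitigating gradient error and expansivity contradictions. *ICLR*, 2024.

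## A NOTATIONS AND DEFINITIONS

- $\|\cdot\|$ is the Euclidean or operator norm, and $\mathrm{sign}(0)=1$.
- $c$ and $C$ are positive absolute constants that may change between occurrences. Sample sizes are rounded up.
- $v^{-j}$ is the vector $v$ with coordinate $j$ set to zero.
- The *median of means* is taken coordinatewise. Suppose each coordinate has variance at most $V$, where $V\ge1$. Use $C\log(2d)$ groups of $\lceil4V\rceil$ samples. By the inequalities of Chebyshev and Hoeffding, the $\ell_\infty$ error is then at most $1$ with probability at least $0.99$.
- $\mathrm{TV}$, $\mathrm{KL}$ and $I(\cdot\,;\cdot)$ denote total variation, relative entropy and mutual information.

## B PROOF OF THE UPPER BOUND

We work in the units of a stage. Thus $F(y)-F^*\le s$, $\|\nabla F(y)\|^2\le2s$, $h^2d=1$ and $\tau^2d=\beta^2$. The noise contributes at most $1$ to a difference $D^\tau$, and at most $\beta$ to a difference $D^h$.

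### B.1 Proof of Proposition 1

**Lemma 1.** *Let $\varphi$ have a $1$-Lipschitz gradient, let $v\sim\nu_q$, and put $\mathcal R(v)=D^r\varphi(x;v)-\langle\nabla\varphi(x),v\rangle$. Then for every $j$,*

$$\mathbb E[\mathcal R(v)^2\mid v_j]\le18r^2(qd+1).$$

*Proof.* The function $\mathcal R$ is odd. Its gradient is $r$-Lipschitz and vanishes at $0$. Hence

$$|\mathcal R(v)-\mathcal R(v^{-j})|\le|v_j|\big(|\partial_j\mathcal R(v^{-j})|+r/2\big).\tag{7}$$

The two factors on the right are independent, and $|\partial_j\mathcal R(v^{-j})|\le|\partial_j\mathcal R(v)|+r$. Since $\mathbb E\mathcal R(v)=0$, the Efron–Stein inequality gives

$$\mathbb E\mathcal R(v)^2\le q\sum_j\mathbb E\big(|\partial_j\mathcal R(v)|+\tfrac32r\big)^2\le2qr^2\,\mathbb E\|v\|^2+\tfrac92qdr^2\le7qdr^2 .$$

The same argument on the hyperplane $v_j=0$ gives $\mathbb E\mathcal R(v^{-j})^2\le7qdr^2$. Finally, (7) is at most $r\|v^{-j}\|+r/2$. The conditional second moment is therefore at most $14qdr^2+4qdr^2+r^2$. ∎

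*Proof of Proposition 1.* (a) The map $v\mapsto D^\tau\tilde F(x;v)$ is odd and $v^{-j}$ is symmetric, so

$$A_j^p(x)=\mathbb E\,\frac{\tilde F(x+\tau v^{-j}+\tau e_j)-\tilde F(x+\tau v^{-j}-\tau e_j)}{2\tau}.$$

This is within $\Delta/\tau+\tau/2$ of $\mathbb E\,\partial_jF(x+\tau v^{-j})$, which is within $\tau$ of $\partial_jF_p(x)$. The total is at most $3$.

(b) We have $\mathbb E\hat g(x)=A^p(x)-A^p(y)+\hat A$, so the bias bound follows from (a).

Put $w_i=\nabla f_i(x)-\nabla f_i(y)$. Convexity and smoothness of the components give the standard inequality (Johnson & Zhang, 2013)

$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2(F(x)-F^*).$$

Hence $\mathbb E_i\|w_i\|^2\le4(F(x)-F^*)+4s$.

The bracket in (6) equals $\langle w_i,v\rangle$ plus two remainders from Lemma 1 and noise of size at most $2$. Given $i$ and $v_j$, its second moment is at most $C(\|w_i\|^2+p\beta^2+1)$. Also $\mathbb Ev_j^2=p$, $p\beta^2\le s$, and

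$$|\hat A_j|\le5+\|\nabla F_p(y)\|\le5+\sqrt{2s}+\sqrt p\,\beta .$$

These bounds give the claim. ∎

### B.2 Proof of Proposition 2

**Lemma 2.** *Fix $z$ and $K\le\ell<2K$, and let $u\sim\nu_1$. Put $Z=\mathrm{Probe}(z,\ell,u)$ and $Z^\xi=\mathbb E_{W^\ell}D^h\xi(z+W^\ell;u)$. Then*

*(i) $\mathbb E(Z-Z^\xi)^2\le C(M+\|z-y\|^2)$;*

*(ii) $\big(\mathbb E(Z^\xi)^2\big)^{1/2}\le2\,\mathbb E|Z^\xi|+3$.*

*Proof.* (i) Write $W=W^\ell$, so that $\mathbb E\|W\|^2\le2K$. From (5),

$$\mathbb E[Z\mid u]=\mathbb E_WD^h\tilde F(z+W;u)=Z^\xi+\mathbb E_WD^hF(z+W;u).\tag{8}$$

By Lemma 1, each bracket in (5) has second moment at most $C(K+1+\beta^2)\le C\beta^2$. The brackets are independent given $u$, so

$$\mathbb E(Z-\mathbb E[Z\mid u])^2\le C\beta^2/N\le CM.$$

By Jensen's inequality and Lemma 1, the last term of (8) has second moment at most

$$2\,\mathbb E\|\nabla F(z+W)\|^2+C\le C(s+\|z-y\|^2+K).$$

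(ii) Let $\tilde u=(u+W/h)/\sqrt{\ell+1}$ and $\Xi=\xi(z+W+hu)$. Then $\Xi$ is a function of $\tilde u$. By exchangeability, $\mathbb E[u_j\mid\tilde u_j]=\tilde u_j/\sqrt{\ell+1}$, and different coordinates are independent. The Fourier coefficient of $u\mapsto\mathbb E[\Xi\mid u]$ at a set $U\subseteq[d]$ is therefore

$$\gamma_U=\mathbb E\Big[\Xi\prod_{j\in U}u_j\Big]=(\ell+1)^{-|U|/2}\,\mathbb E\Big[\Xi\prod_{j\in U}\tilde u_j\Big].$$

The products $\prod_{j\in U}\tilde u_j$ are orthonormal, so Bessel's inequality gives $\sum_U(\ell+1)^{|U|}\gamma_U^2\le\Delta^2$.

Now $hZ^\xi$ is the odd part of $\mathbb E[\Xi\mid u]$. Thus $Z^\xi=\langle a,u\rangle+Z'$ for some vector $a$, where $Z'$ contains only degrees three and higher. It follows that

$$\mathbb EZ'^2\le\frac{\Delta^2}{h^2K^3}\le\frac{\beta^2}{K^3}\le1 .$$

Khintchine's inequality gives $\|a\|\le\sqrt3\,\mathbb E|\langle a,u\rangle|\le\sqrt3\,(\mathbb E|Z^\xi|+1)$. The left side of (ii) is at most $\|a\|+1$, which proves the claim. ∎

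**Lemma 3** (Steering). *With probability at least $0.9$, the pair $(z,\ell)$ chosen by Algorithm 1 satisfies $\|z-y\|^2\le CK$ and, for a fresh probe $Z$, $\mathbb E[Z^2\mid z,\ell]\le CM$.*

*Proof.* Run the walk for all $K$ steps, independently of $t^*$. Let $Z_t$ and $Z_t^\xi$ be the quantities of Lemma 2 at step $t$.

*The walk stays near $y$.* Put $a_t=\mathbb E\|z_t-y\|^2$. Whatever sign is chosen,

$$a_{t+1}\le a_t+2h\,\mathbb E|\langle z_t-y,u_t\rangle|+1\le a_t+2\sqrt{a_t/d}+1 .$$

Since $K\le d$, induction gives $a_t\le9t$. Lemma 2(i) then yields $\mathbb E|Z_t-Z_t^\xi|\le C\sqrt M$.

*The walk descends on the noise.* Put $V_t(x)=\mathbb E\,\xi(x+W^{2K-t})$. Then $|V_t|\le\Delta$, and

$$V_{t+1}(z_{t+1})=\tfrac12\big[V_{t+1}(z_t+hu_t)+V_{t+1}(z_t-hu_t)\big]-h\,\mathrm{sign}(Z_t)\,Z_t^\xi .$$

Given $z_t$, the first term on the right has mean $V_t(z_t)$. Moreover,

$$\mathrm{sign}(Z_t)Z_t^\xi\ge|Z_t^\xi|-2|Z_t-Z_t^\xi|.$$

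Take expectations and sum over $t$. Since $\Delta/h\le\beta\le K^{3/2}$, we obtain

$$\frac1K\sum_{t<K}\mathbb E|Z_t^\xi|\le\frac{2\Delta}{hK}+C\sqrt M\le2\sqrt K+C\sqrt M\le C\sqrt M .$$

By Markov's inequality, with probability at least $0.9$ we have both $\|z-y\|^2\le CK$ and $\mathbb E[|Z^\xi|\mid z,\ell]\le C\sqrt M$. The two parts of Lemma 2 finish the proof. ∎

*Proof of Proposition 2.* Condition on a pair $(z,\ell)$ as in Lemma 3, and put $B=\mathbb E[uZ]$. Each coordinate of $uZ$ has variance at most $CM$. Hence $\|\hat B-B\|_\infty\le1$ with probability at least $0.99$.

By (8), $\mathbb EX^1=A^1(y)-B$. In $X^q$, both $v'$ and $v''$ have law $\nu_q$, and each has mean zero given the other. Hence $\mathbb EX^q=A^q(y)-A^{2q}(y)$. The sum telescopes to

$$B+\mathbb EX=A^p(y).$$

The bracket of $X^1$ consists of $\langle\nabla f_i(y)-\nabla f_i(z+W^\ell),u\rangle$, two remainders, and noise of size at most $1+\beta$. By Lemma 1,

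$$\mathbb E(X_j^1)^2\le C(K+\beta^2)\le C\beta^2.$$

In $X^q$ the linear terms cancel. Apply Lemma 1 given $(v_j',v_j'')$, and use $1/q\le\beta^2$. This gives

$$\mathbb E(X_j^q)^2\le\frac Cq(q\beta^2+1)\le C\beta^2 .$$

There are at most $\log_2(2d)$ independent terms, so $\mathrm{Var}\,X_j\le C\beta^2\log(2d)$. Thus $\|\hat X-\mathbb EX\|_\infty\le1$ with probability at least $0.99$, and the accuracy claim follows.

Algorithm 1 makes $O(M\log(2d))$ probes, each costing $2n+4N$ queries. Each copy of $X$ costs $O(\log(2d))$ queries. This gives the stated count. ∎

### B.3 Proof of Theorem 1

Every candidate has at most $k+\lceil8000\kappa k\rceil$ nonzero entries, so Assumption 3 applies to the input $y$ of every stage. Suppose $F(y)-F^*\le s$. Then $\|y-x^*\|^2\le2\kappa s$, and (3) gives

$$\|\bar y-x^*\|_1\le4\sqrt{\kappa ks}=R.$$

Hence $x^*=\bar y+R\sum_e\pi^*(e)e$ for some distribution $\pi^*$.

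Consider one trial, and condition on an $\hat A$ that satisfies the bound of Proposition 2.

*Regret.* For all real $a$, we have $\omega(a)\le1+a+a^2/2$ and $\omega(a)\omega(-a)=1$. Together these imply $\log\omega(a)\ge a-a^2/2$.

Put $\ell_t(e)=\langle\hat g(x_t),e\rangle$. Bound $\log\sum_e\prod_t\omega(-\eta\ell_t(e))$ from above one step at a time, and from below by any single summand. Averaging the lower bounds over $\pi^*$ gives

$$\sum_t\sum_e(\pi_t-\pi^*)(e)\,\ell_t(e)\le\frac{\log(2d)}\eta+\frac\eta2\sum_t\sum_e(\pi_t+\pi^*)(e)\,\ell_t(e)^2 .$$

The left side equals $R^{-1}\sum_t\langle\hat g(x_t),x_t-x^*\rangle$.

*Expected error.* Let $\bar\gamma=\frac1T\sum_t\mathbb E[F(x_t)-F^*]$. By convexity of $F_p$,

$$\langle\nabla F_p(x_t),x_t-x^*\rangle\ge F(x_t)-F^*-c_0s/2.$$

Since $\|x_t-x^*\|_1\le2R$, Proposition 1(b) gives

$$\bar\gamma\le\frac{c_0s}2+10R+\frac{R\log(2d)}{\eta T}+\frac{R\eta C_1}p(s+\bar\gamma)\le42.5\,c_0s+c_0\bar\gamma .$$

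Thus $\bar\gamma\le43c_0s$.

*Sparsification and selection.* Given the iterates, the candidate $x'$ has mean $\frac1T\sum_tx_t$ and total variance at most $R^2/(8c_0s)=2c_0s$. Convexity and smoothness give $\mathbb E[F(x')-F^*]\le44c_0s$. By Markov's inequality, $F(x')-F^*\le s/4$ with probability at least $0.8$.

Removing the conditioning, each trial reaches this accuracy with probability above $1/2$. Selection by $\tilde F$ loses at most $2\Delta\le s/4$. A stage therefore halves the error bound, except with probability $\delta/S$. A union bound over the stages proves the accuracy claim.

One trial costs the queries of Proposition 2 plus $4T+n$. The total follows from (4). ∎

## C PROOF OF THE LOWER BOUNDS

Auxiliary symbols in this appendix are independent of those in Section 3.

### C.1 A sensing lemma

Fix $k$ disjoint blocks of $b$ coordinates. Draw $J_l$ uniformly from block $l$, independently for each $l$, and put $g=4\sum_le_{J_l}$. Call a point *good* if, in at least $k/2$ blocks, its largest coordinate in the block is at $J_l$. Ties are broken by index.

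The next lemma is a list version of the argument of Arias-Castro et al. (2013). Hiding a spike in a Gaussian tail follows Price & Woodruff (2013).

**Lemma 4.** *An algorithm adaptively chooses $a_1,\dots,a_Q$ with $\|a_t\|\le1$ and observes $Y_t=\langle g,a_t\rangle+\sigma N_t$, where the $N_t$ are fresh standard Gaussians. It then lists at most $b^{k/8}$ points. If $Q\le c_2d\sigma^2$, for an absolute constant $c_2>0$, the list contains a good point with probability at most $1/4$.*

*Proof.* We may assume that the algorithm is deterministic. Put $\delta=1/400$ and $c_2=\delta^3/2$, so that $Q\le\delta^3kb\sigma^2$.

The *energy* of block $l$ is the sum of $a_{t,j}^2$ over all $t$ and all $j$ in the block. Let $q_l$ be the probability that it exceeds $\delta^2b\sigma^2$. The energies sum to at most $Q$, so $\sum_lq_l\le\delta k$.

Fix $l$ and the other indices $J_{-l}$. Let $P_j$ be the law of $Y$ when $J_l=j$, and let $P_0$ be its law when block $l$ has no spike. Stop the transcript just before the energy of the block would exceed $\delta^2b\sigma^2$. The stopped laws $P_0',P_j'$ satisfy

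$$\frac1b\sum_j\mathrm{KL}(P_0'\,\|\,P_j')=\frac8{b\sigma^2}\,\mathbb E_0\sum_{t\text{ before the stop}}\ \sum_ja_{t,j}^2\le8\delta^2 .$$

Also $\mathrm{TV}(P_j,P_0)\le\mathrm{TV}(P_j',P_0')+P_j(\text{stop})$. By Pinsker's inequality, the quantity $v_l=\frac1b\sum_j\mathrm{TV}(P_j,P_0)$ has mean at most $2\delta+q_l$ over $J_{-l}$.

Let $\pi$ be the posterior of $J_l$ given $Y$ and $J_{-l}$, and put $\bar P=\frac1b\sum_jP_j$. Given $J_{-l}$,

$$\mathbb P\big(\pi(J_l)>2/b\big)\le2\,\mathbb E\sum_j\big(\pi(j)-1/b\big)_+=\frac2b\sum_j\mathrm{TV}(P_j,\bar P)\le4v_l .$$

Hence

$$I(J_l;Y\mid J_{-l})=\mathbb E\log(b\,\pi(J_l))\le\log2+4(2\delta+q_l)\log b.$$

The $J_l$ are independent, so

$$I(J;Y)\le\sum_lI(J_l;Y\mid J_{-l})\le k\log2+12\delta k\log b .$$

If $J$ were independent of $Y$, the list would contain a good point with probability at most $b^{k/8}2^kb^{-k/2}\le b^{-k/4}$. By Fano's inequality, the true probability is at most

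$$\frac{I(J;Y)+\log2}{(k/4)\log b}\le\frac{8\log2}{\log b}+48\delta .$$

This is at most $1/4$ for large $b$. ∎

### C.2 The hard instances

Rescaling preserves $\kappa$ and $\chi$. Put $\alpha=6/\kappa\le1$, and take

$$L=3,\qquad m=\alpha/2,\qquad\varepsilon=k/(5\alpha).$$

Then $\chi=30\sqrt d\,\Delta\le\sqrt d$.

Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-\frac12$ otherwise. Put

$$G(x)=\frac\alpha2\|x\|^2+\sum_jH(x_j).$$

Almost everywhere $\nabla^2G=\alpha\,\mathrm{Id}+\Pi$, where $\Pi=\Pi(x)$ projects onto the coordinates with $|x_j|<1$. Our instances have the form

$$f_i(x)=G(x)-\langle g+\theta_i,x\rangle+\Phi(x),\qquad\theta=\frac1n\sum_i\theta_i .\tag{9}$$

Define $x^*_j=(3+\theta_j)/\alpha$ for $j\in\{J_1,\dots,J_k\}$, and $x^*_j=0$ otherwise. Here and below, $\theta_j$ with the subscript $j$ is a coordinate of the average $\theta$. Put $r=\sqrt k/\alpha$.

**Lemma 5.** *Suppose $\|\theta\|_\infty\le1$ and the smooth function $\Phi$ satisfies:*

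- *$\pm\nabla^2\Phi\preceq\frac12(\alpha\,\mathrm{Id}+\Pi)$;*
- *$\Phi(0)=\Phi(x^*)=0$;*
- *$\nabla\Phi(x^*)$ is $\theta$ with the coordinates $J_1,\dots,J_k$ set to zero.*

*Then (9) satisfies Assumptions 2 and 3 with minimizer $x^*$. Every successful output has distance less than $r$ from $x^*$, and every point at distance less than $r$ is good.*

*Proof.* The Hessian of each $f_i$ lies between $\frac\alpha2\mathrm{Id}$ and $3\,\mathrm{Id}$ almost everywhere. Since $x^*_{J_l}\ge2/\alpha>1$, substitution gives $\nabla F(x^*)=0$. It also gives

$$F(0)-F^*\le k\Big(\frac8\alpha+\frac12\Big)\le50\varepsilon.$$

By strong convexity, a successful output has squared distance at most $4\varepsilon/\alpha<r^2$ from $x^*$. A block whose largest coordinate is misplaced contributes at least $(x^*_{J_l})^2/2\ge2/\alpha^2$ to the squared distance. A point at distance less than $r$ thus has fewer than $k/2$ such blocks. ∎

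Fix a smooth odd function $\phi$, supported in $(-1,1)$, with $|\phi|\le1$ and $\phi'(0)=1$. Put $w(x)=(\phi(x_j))_j$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$.

For a parameter $0<M\le c_1d/\log d$, put $\varsigma^2=M/d$ and $\sigma^2=n\varsigma^2$. Draw the vectors $\theta_i\sim\mathcal N(0,\sigma^2\mathrm{Id})$ independently, so that $\theta\sim\mathcal N(0,\varsigma^2\mathrm{Id})$. The event

$$\mathcal E=\big\{\|\theta\|\le10\sqrt M,\ \ \|\theta\|_\infty\le\varsigma\sqrt{2\log(200d)}\big\}$$

has probability at least $0.98$. With $\rho=C_2\sqrt M$, define

$$\Lambda(x)=\psi\big(\|w(x)\|^2/\rho^2\big)\,w(x),\qquad\Phi_0(x)=\langle\theta,\Lambda(x)\rangle .$$

Note that $\|\Lambda(x)\|\le\rho$ for all $x$.

**Lemma 6.** *For $C_2$ large and $c_1$ small, on $\mathcal E$ we have $\|\theta\|_\infty\le1$ and*

$$|\Phi_0|\le CM,\qquad\nabla\Phi_0=\Pi\nabla\Phi_0,\qquad\|\nabla\Phi_0\|\le C\sqrt M,\qquad\pm\nabla^2\Phi_0\preceq\tfrac14\Pi .$$

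*Moreover, $\Phi_0$ satisfies the hypotheses of Lemma 5.*

*Proof.* Write $\Phi_0=\Psi\circ w$, where $\Psi(w)=\psi(\|w\|^2/\rho^2)\langle\theta,w\rangle$. For $\|w\|_\infty\le1$, differentiation gives

$$|\Psi|\le\rho\|\theta\|,\quad\|\nabla\Psi\|\le C\|\theta\|,\quad\|\nabla^2\Psi\|\le\frac{C\|\theta\|}\rho,\quad\|\nabla\Psi\|_\infty\le\|\theta\|_\infty+\frac{C\|\theta\|}\rho ,$$

with $C$ depending only on $\psi$. Put $D=\mathrm{diag}(\phi'(x_j))$. Then

$$\nabla\Phi_0=D\nabla\Psi,\qquad\nabla^2\Phi_0=D\,\nabla^2\Psi\,D+\mathrm{diag}\big(\phi''(x_j)\,\partial_j\Psi\big).$$

Both $\phi'$ and $\phi''$ vanish outside $(-1,1)$. Hence $\pm\nabla^2\Phi_0\preceq C(\|\theta\|/\rho+\|\theta\|_\infty)\Pi$, which is at most $\frac14\Pi$ for suitable $C_2$ and $c_1$.

Finally, $w(0)=w(x^*)=0$ and $\nabla\Psi(0)=\theta$. At $x^*$, the matrix $D$ is zero on the coordinates $J_l$ and the identity elsewhere. ∎

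**The linear oracle.** Consider the oracle that answers $(i,x)$ with $G(x)-\langle g+\theta_i,x\rangle$. Orthonormalize the query points separately for each $i$. Let $a_t$ be the new unit vector at query $t$, or $0$ if there is none.

The only new information in answer $t$ is $\langle g+\theta_{i_t},a_t\rangle$. Given $g$ and the past, the unobserved components of the $\theta_i$ remain independent centered Gaussians of variance $\sigma^2$. A run against this oracle is therefore an experiment as in Lemma 4, with $d\sigma^2=nM$.

In each proof below, the random instance is admissible with probability at least $0.98$. The event that it is admissible and the algorithm succeeds must then have probability above $0.65$. We contradict this when $Q$ is too small. The claims involving $\chi$ are trivial for $\Delta=0$, so in their proofs we assume $\Delta>0$.

### C.3 Proof of Theorem 2

**(a)** Take $M=c_1\min\{\chi^{2/3},\chi/\sqrt{\log(nd)}\}$ and $\Phi=\Phi_0$. Give every component the noise

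$$\xi(x)=-\Phi_0(x)\,\mathbf 1\{|\Phi_0(x)|\le\Delta\}.$$

This is a fixed function bounded by $\Delta$. The noisy oracle equals the linear oracle wherever $|\Phi_0|\le\Delta$.

Suppose $Q\le c_2nM$. Run the algorithm against the linear oracle, and condition on $g$ and on the algorithm's randomness. The posterior mean of $\theta$ after $t$ answers is

$$\hat\theta_t=\frac1n\sum_{t'\le t}\langle\theta_{i_{t'}},a_{t'}\rangle\,a_{t'} .$$

It is a martingale with $\mathbb E\|\hat\theta_Q\|^2\le Q\sigma^2/n^2\le M\varsigma^2$. By Doob's inequality, $\max_t\|\hat\theta_t\|\le10\sqrt M\,\varsigma$ with probability at least $0.99$.

Given the past, $\theta-\hat\theta_{t-1}$ is a centered Gaussian with covariance at most $\varsigma^2\mathrm{Id}$. Since $Q\le nd$, a union bound shows that, with probability at least $0.99$,

$$|\langle\theta-\hat\theta_{t-1},\Lambda(x_t)\rangle|\le C\rho\varsigma\sqrt{\log(nd)}\quad\text{for all }t\le Q.\tag{10}$$

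On these two events, every query satisfies

$$|\Phi_0(x_t)|\le C\,\frac{M^{3/2}+M\sqrt{\log(nd)}}{\sqrt d}\le\frac\chi{30\sqrt d}=\Delta,$$

provided $c_1$ is small. The real run then coincides with the linear run. By Lemmas 4–6, an admissible instance is drawn and solved with probability at most $0.02+0.25$. This is a contradiction.

**(b)** Take $M=c_1\kappa k$, no noise, and

$$\Phi(x)=\psi\big(\|x-x^*\|^2/r^2\big)\,\Phi_0(x).$$

On $\mathcal E$, Lemma 6 gives, for every vector $a$,

$$|a^\top\nabla^2\Phi\,a|\le\frac14\|\Pi a\|^2+\frac{C\sqrt M}r\|a\|\,\|\Pi a\|+\frac{CM}{r^2}\|a\|^2\le\frac12\|\Pi a\|^2+\frac{CM}{r^2}\|a\|^2 .$$

Here $M/r^2=6c_1\alpha$, so the Hessian condition of Lemma 5 holds for small $c_1$. Its other two conditions are inherited from $\Phi_0$.

The real and linear runs agree until a query has distance less than $r$ from $x^*$. Success therefore implies that some query of the linear run, or its output, is good. If $Q\le c_2nM$, these points number at most $nd\le b^{k/8}$. Lemma 4 bounds the probability by $1/4$, a contradiction.

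**(c)** Put $\tau=\Delta/(4k)\le1$ and $w_\tau(x)=\tau w(x/\tau)$. In this part, let all $\theta_i$ equal a single vector $\theta\sim\mathcal N(0,\sigma^2\mathrm{Id})$, where $\sigma=c\tau/\sqrt{\log d}$. Take

$$\Phi(x)=\langle\theta,w_\tau(x)\rangle,\qquad\xi(x)=\langle g,w_\tau(x)\rangle .$$

Then $|\xi|\le4k\tau=\Delta$. The Hessian of $\Phi$ is diagonal, with entries $\theta_j\phi''(x_j/\tau)/\tau$. For small $c$, Lemma 5 therefore applies with probability at least $0.99$.

The answer at $x$ is $G(x)-\langle g+\theta,\,x-w_\tau(x)\rangle$, whatever the index. Each distinct point thus gives one linear measurement of $g+\theta$. After orthonormalization, Lemma 4 shows that more than $c_2d\sigma^2\ge c\chi^2/(k^2\log d)$ points are needed. ∎

### C.4 Proof of Theorem 3

Take $\Phi=\Phi_0$ and $M=c_1\chi/\sqrt{\log(nd)}$. Suppose $Q\le c\,nM/k^2$. Define $\hat\theta_t$ as above, and put

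$$\gamma_t=\frac1n\sum_{t'\le t}\langle g,a_{t'}\rangle\,a_{t'} .$$

The sum $\hat\theta_t+\gamma_t$ can be computed from the answers of the linear oracle. Define the *ideal answer* to query $t$ as the linear answer plus $\langle\hat\theta_{t-1}+\gamma_{t-1},\Lambda(x_t)\rangle$. The added term carries no information, so Lemma 4 and (10) apply to the ideal run. The error of the ideal answer is

$$\langle\hat\theta_{t-1}-\theta+\gamma_{t-1},\ \Lambda(x_t)\rangle.\tag{11}$$

The adversary returns the ideal answer when (11) has magnitude at most $\Delta$, and the exact value otherwise.

We claim that, in the ideal run, $\sum_t\langle g,a_t\rangle^2\le\sigma^2/100$ with probability at least $0.9$. For fixed $g$, stop just before this sum would exceed $\sigma^2/100$. Compare the stopped transcript with the one obtained when $g$ is removed from the observations. Their relative entropy is at most $1/200$, so their total variation distance is at most $0.05$.

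With $g$ removed, the $a_t$ are independent of $g$. Cauchy–Schwarz then gives $\mathbb E\langle g,a_t\rangle^2\le16k/b$. In that experiment the stop has probability at most $1600kQ/(b\sigma^2)$, which is at most $0.05$ for small $c$. This proves the claim.

For each component $i$, the nonzero vectors $a_t$ are orthonormal. By convexity of the squared norm, on the event of the claim,

$$\|\gamma_t\|^2\le\frac1n\sum_{t'}\langle g,a_{t'}\rangle^2\le\varsigma^2 .$$

Together with (10), this bounds the magnitude of (11) by $CM\sqrt{\log(nd)/d}\le\Delta$ for all $t$. The real and ideal runs therefore coincide with probability at least $0.89$. An admissible instance is drawn and solved with probability at most $0.11+0.25$, a contradiction. ∎

### C.5 Proof of the corollaries

For Corollary 1, the condition $k\ge\log(nd)$ gives $nd\le b^{k/8}$, so Theorem 2(b) applies. This suffices when $\chi^{2/3}\le\kappa k$. Otherwise $\chi^{2/3}\ge\log(nd)$, and the minimum in Theorem 2(a) equals $\chi^{2/3}$.

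For the upper bound, the inequalities $\chi\le\sqrt d$ and $n\ge d^{2/3}\log^2d$ give

$$(1+\chi^2)\log^2d\le n(1+\chi^{2/3}).$$

Now apply Theorem 1 with $\delta=1/3$.

For Corollary 2, a full-batch method pays $n$ queries for each point counted in Theorem 2(c). The upper bound is Theorem 1 applied to the single noisy function $\tilde F$. ∎
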